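# Approximate Linear Immersions of Systems with Multiple Limit Sets: Robust Collapse and the Optimal Residual under Hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mild conditions, continuous linear immersions (Koopman embeddings) collapse the omega-limit sets of a nonlinear system. Computed embeddings are only approximately linear, and we prove a quantitative version of this obstruction. On a connected domain with precompact trajectories, a small one-step residual forces two limit sets to nearly collapse, uniformly over equicontinuous maps and bounded matrices of a given dimension, exactly when no continuous first integral separates them. For $C^1$ systems with a hyperbolic chain recurrent set in a compact connected trapping region, we also determine the order of the least possible worst-case residual. Among $L$-Lipschitz maps into $\mathbb R^m$ that keep two disjoint limit sets at least a unit distance apart, with matrices of norm at most $K$, it is
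$$K^{1-m}\,\big[\Theta\big(1+\tfrac{\log L}{m}\big)\big]^{-m}$$
for all $m\ge1$ and all $K,L$ above thresholds independent of $m$. We derive finite-sample consequences for learning.

## 1 Introduction

Koopman methods replace a nonlinear system by a linear one acting on functions of the state. A map $F$ that sends the trajectories of $\dot x=f(x)$ to those of a finite-dimensional linear system is called a *linear immersion*. When such a map retains enough information about the state, linear tools can be used for nonlinear prediction and control.

Liu, Ozay and Sontag [12, Theorem 1] found a basic obstruction. If the domain is path-connected, trajectories are precompact, and there are countably many $\omega$-limit sets, then every continuous linear immersion maps all of these sets to the same image. Their theorem holds more generally for target systems with closed basins.

This theorem requires the immersion identity to hold exactly. Numerical methods such as extended dynamic mode decomposition [16] return a map $F$ and a matrix $M$ for which it holds only up to a residual, at one sampling time. The theorem does not say how small that residual can be if $F$ is to distinguish two limit sets, or how much is gained by increasing the dimension. The effect of multiple limit sets on approximation error is listed as future work in [12].

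We strengthen the theorem to cover approximate immersions. Our contributions are the following.

- For systems with precompact trajectories on a connected domain, we give a necessary and sufficient condition for the collapse to be robust over equicontinuous maps and bounded matrices. The linear case of [12, Theorem 1] is the special case of zero residual and countably many limit sets (Section 3).
- We bound the distance between the images of two limit sets explicitly, in terms of the residual and the transition times between the sets. For hyperbolic systems on a compact connected trapping region, a matching construction determines the least residual up to a factor $(\mathrm{const})^m$, once $K$ and $L$ are large enough. Such systems may have uncountably many limit sets (Section 3).
- For these hyperbolic systems and fixed $m$ and $K$, we show that a model that fits a $\rho$-dense sample exactly and keeps two limit sets a unit distance apart has Lipschitz constant at least of order $\rho^{-1}\log^{-m}(1/\rho)$ (Section 4).
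- We treat heteroclinic connections of arbitrary speed, and give a robustness statement, without a rate, for targets with closed basins (Section 5).

**Related work:** Discontinuous one-to-one linear immersions can exist in the presence of several equilibria [2], and so can smooth ones when some trajectories diverge [1]. Koopman mode expansions can break down along heteroclinic orbits [13]. Kvalheim and Arathoon [11] characterize exact linearizability by embeddings for compact state spaces and for basins of compact attractors. Böger et al. [4] obtain the obstruction from exact closure at a single sampling time, when every trajectory converges to one of finitely many fixed points. The obstructions in [4, 11, 12] concern exact immersions. On the approximate side, Conradie et al. [6] bound the error of a given dictionary, and Shah and Cortés [14] use approximately invariant observables to recover basins. We bound the residual from below over all dictionaries of a given size and regularity.

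Several of our tools adapt known ideas. The links of Section 2.2 are a finite-time variant of regional proximality [7]. Lemma 3 is a perturbed form of Turán's lemma [15]; see [3] for related estimates. Our construction uses iterated averages, as in the classical construction of cutoff functions [10, Section 1.3].

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $d_H$ for the Hausdorff distance, and $\operatorname{Lip}F$ for the Lipschitz constant of $F$. Logarithms are natural.

## 2 Preliminaries

### 2.1 Problem Statement

Consider the system
$$\dot x=f(x) \tag{1}$$
on a connected Riemannian manifold $\mathcal M$ with distance $d$. Let $\mathcal X\subseteq\mathcal M$ be connected and forward invariant. We assume that the solution $\varphi_t(x)$ is unique, defined for all $t\geq0$ and $x\in\mathcal X$, and continuous in $(t,x)$.

A trajectory is *precompact* if its forward orbit has compact closure in $\mathcal X$. Its $\omega$-limit set $\omega^+(x)$ is then nonempty, compact and forward invariant. The collection of nonempty $\omega$-limit sets is denoted by $\mathcal W^+$. A *first integral* is a function $h:\mathcal X\to\mathbb R$ with $h\circ\varphi_t=h$ for all $t\ge0$. If $h$ is continuous, it equals $h(x)$ on $\omega^+(x)$.

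A sampling time $\tau>0$ is fixed throughout.

**Definition 1.** For an integer $m\ge1$ and $K\geq1$, an *$(m,K)$-model* is a pair $(F,M)$ with $F:\mathcal X\to\mathbb R^m$ continuous, $M\in\mathbb R^{m\times m}$ and $\|M\|\le K$. Its *residual* is
$$\varepsilon(F,M)=\sup_{x\in\mathcal X}\|F(\varphi_\tau(x))-MF(x)\|.$$
For nonempty compact sets $\Omega,\Omega'\subseteq\mathcal X$, its *separation* is $\Delta_F=d_H(F(\Omega),F(\Omega'))$.

A continuous linear immersion into $\dot z=Az$ satisfies $F\circ\varphi_t=e^{At}F$ for all $t\geq0$. It therefore gives a model with $M=e^{A\tau}$ and zero residual. The next example shows that a small residual alone does not force a small separation.

**Example 1.** Let $\dot x=x-x^3$ on $[-1,1]$. The function
$$F(x)=\frac1R\sum_{j=0}^{R-1}\varphi_{j\tau}(x)$$
is smooth and strictly increasing, and $F(\pm1)=\pm1$. With $M=1$, its residual is at most $2/R$. Here $F'(0)$ grows exponentially in $R$. Alternatively, take
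$$F(x)=\big(x,\ \theta(\varphi_\tau(x)-x)\big),\qquad M=\begin{bmatrix}1&1/\theta\\0&1\end{bmatrix}.$$
The residual is at most $4\theta$. As $\theta\downarrow0$, the Lipschitz constant stays bounded, but $\|M\|$ diverges.

Both the regularity of $F$ and the size of $M$ must therefore be constrained. For given $\Omega,\Omega'$, define
$$\varepsilon^*(m,K,L)=\inf\big\{\varepsilon(F,M)\ :\ (F,M)\text{ is an }(m,K)\text{-model},\ \operatorname{Lip}F\le L,\ \Delta_F\ge1\big\},$$
with $\inf\emptyset=\infty$. The threshold $1$ is a normalization, since $F$ can be rescaled.

> **Problem:** Decide when a small residual forces a small separation of two $\omega$-limit sets, and determine how $\varepsilon^*$ depends on $m$, $K$ and $L$.

### 2.2 Technical Definitions

The modulus of continuity of $F$ is
$$\sigma_F(\delta)=\sup\{\|F(x)-F(x')\|: d(x,x')\le\delta\}.$$
Our estimates use pairs of trajectories that stay close for a time $T$ and then have the same amount of time to separate.

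**Definition 2.** A pair $(z,z')$ of points of $\mathcal X$ is a *$(\delta,T)$-link* if there are $x,x'\in\mathcal X$ such that
$$\max_{0\le t\le T}d(\varphi_t(x),\varphi_t(x'))\le\delta,\qquad d(\varphi_{2T}(x),z)\le\delta,\qquad d(\varphi_{2T}(x'),z')\le\delta .$$
Two nonempty compact sets are *$(N,\delta,T)$-linked* if every point of either set is joined to some point of the other by a chain of at most $N$ such links. They are *exponentially linked* if, for some $N,B\geq 1$ and $\lambda>0$, they are $(N,Be^{-\lambda T},T)$-linked for every $T>0$.

Connecting orbits produce links.

**Lemma 1.** *Suppose that the trajectories through $a$, $b$ and $w$ exist in $\mathcal X$ for all real times, and that for $t\ge T/2$,*
$$d(\varphi_{-t}(w),\varphi_{-t}(b))\le\delta,\qquad d(\varphi_t(w),\varphi_t(a))\le\delta .$$
*Then $(\varphi_{T/2}(b),\varphi_{T/2}(a))$ is a $(\delta,T)$-link.*

**Proof.** Take $x=\varphi_{-3T/2}(b)$ and $x'=\varphi_{-3T/2}(w)$. $\square$

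In particular, two hyperbolic equilibria joined by a heteroclinic orbit are exponentially linked. The same holds for all limit sets in the following class of systems.

**Definition 3.** System (1) is *hyperbolic on $\mathcal X$* if $f$ is $C^1$, $\mathcal X$ is compact, $\varphi_t(\mathcal X)\subseteq\operatorname{int}\mathcal X$ for $t>0$, and the chain recurrent set in $\mathcal X$ is hyperbolic.

On a closed connected manifold, this class contains all Morse–Smale flows and all Axiom A flows without cycles [8].

**Proposition 1.** *If (1) is hyperbolic on $\mathcal X$, then any two $\omega$-limit sets are exponentially linked, with constants $N,B,\lambda$ that do not depend on the pair.*

The proof is in Appendix B.

## 3 Main Theorem

**Theorem 1.** *Suppose that all trajectories in the connected set $\mathcal X$ are precompact. Let $\Omega,\Omega'\subseteq\mathcal X$ be nonempty and compact.*

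**(a)** *If $\Omega,\Omega'\in\mathcal W^+$, then the following are equivalent, and both hold if $\mathcal W^+$ is countable.*

- *(T1) Every continuous first integral takes the same value on $\Omega$ and $\Omega'$.*
- *(T2) For all $m$, $K$, $a>0$ and every equicontinuous family $\mathcal F$ of maps $\mathcal X\to\mathbb R^m$, there is $\varepsilon_0>0$ such that every $(m,K)$-model with $F\in\mathcal F$ and $\varepsilon(F,M)\le\varepsilon_0$ has $\Delta_F<a$.*

**(b)** *If $\Omega,\Omega'$ are $(N,\delta,T)$-linked and $T\ge m\tau$, then every $(m,K)$-model satisfies*
$$\Delta_F\le 2^{16m}N\Big[\sigma_F(\delta)+K^{m-1}\Big(\frac{T}{m\tau}\Big)^m\varepsilon(F,M)\Big]. \tag{2}$$
*If they are exponentially linked, there is $C\ge1$, depending only on $N,B,\lambda,\tau$, such that for all $m,K,L\ge1$,*
$$\varepsilon^*(m,K,L)\ \ge\ K^{1-m}\Big[C\Big(1+\frac{\log L}m\Big)\Big]^{-m}. \tag{3}$$

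**(c)** *If $\mathcal X$ is compact, $f$ is $C^1$, and $\Omega,\Omega'\in\mathcal W^+$ are disjoint, there are $c>0$ and $K_0,L_0\geq1$ such that for all $m\ge1$, $K\ge K_0$ and $L\ge L_0$,*
$$\varepsilon^*(m,K,L)\ \le\ K^{1-m}\Big[c\Big(1+\frac{\log L}m\Big)\Big]^{-m}. \tag{4}$$

The proof is in Appendix A. No stability or diagonalizability of $M$ is assumed, and no bound on the size of $F$ is needed. Taking a one-element family in (T2) recovers the linear case of [12, Theorem 1].

**Corollary 1.** *If all trajectories are precompact and $\mathcal W^+$ is countable, then every model with zero residual maps all $\omega$-limit sets to the same set.*

Parts (b) and (c), together with Proposition 1, solve the problem of Section 2.1 for hyperbolic systems.

**Corollary 2.** *Let (1) be hyperbolic on $\mathcal X$, and let $\Omega,\Omega'\in\mathcal W^+$ be disjoint. There are positive constants $c,C,K_0,L_0$ such that*
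$$\Big[C\Big(1+\frac{\log L}m\Big)\Big]^{-m}\le K^{m-1}\varepsilon^*(m,K,L)\le\Big[c\Big(1+\frac{\log L}m\Big)\Big]^{-m}$$
*for all $m\ge1$, $K\ge K_0$ and $L\ge L_0$.*

For fixed $m$ and $K\ge K_0$, the least residual is thus of exact order $(\log L)^{-m}$. Equivalently, reaching a small residual $\varepsilon$ requires a Lipschitz constant $\exp(\Theta(\varepsilon^{-1/m}))$. If instead $K$ and $L$ are fixed, the dimension must grow at least in proportion to $\log(1/\varepsilon)$.

We now revisit three systems for which exact immersions are discussed in [12].

**Example 2.** The Duffing system
$$\dot x_1=x_2,\qquad \dot x_2=-0.5x_2+x_1-x_1^3$$
has a hyperbolic saddle at the origin, whose unstable branches converge to the hyperbolic sinks $(\pm1,0)$. By Lemma 1, the sinks are exponentially linked with $N=2$. Hence (3) holds on $\mathbb R^2$. On a sublevel set of the energy that contains the saddle, both (3) and (4) hold.

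**Example 3.** The Van der Pol system
$$\dot x_1=x_2-x_1^3+x_1,\qquad \dot x_2=-x_1$$
is hyperbolic on a trapping disc around its limit cycle. Corollary 2 gives the cost of distinguishing the cycle from the origin. No relation between $\tau$ and the period is required.

**Example 4.** For the Lorenz system with the classical parameters, let $w\ne0$ lie on the unstable manifold of the origin. Let $\mathcal X$ be the closure of the full orbit of $w$, which is compact and connected. Taking $x=0$ and $x'=\varphi_{-2T}(w)$ in Definition 2 shows that $\{0\}$ and $\{w\}$ are exponentially linked. If the coordinates of $F$ include the state, then $\|F(w)-F(0)\|\ge\|w\|$, so (3) applies to $F/\|w\|$. This argument needs no information about the number of limit sets.

## 4 Implications for Learning from Finitely Many Samples

In [12, Theorem 2], each fixed continuous map that distinguishes two limit sets is shown to stop fitting the data once the sampling time is small and the sample is large enough. Theorem 1 gives a bound at a fixed sampling time and a finite sample size, which also holds for maps chosen after seeing the data.

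**Assumption 1.** The set $\mathcal X$ is compact, $f$ is $C^1$, and $\Omega,\Omega'$ are exponentially linked.

Let $\ell$ be a Lipschitz constant of $\varphi_\tau$ on $\mathcal X$, and denote the right side of (3) by $b(L)$.

**Theorem 2.** *Under Assumption 1, let $(F,M)$ be an $(m,K)$-model with $\Delta_F\ge1$ and $\operatorname{Lip}F\le L$, where $L\ge1$. Suppose that every point of $\mathcal X$ is within distance $\rho\in(0,1]$ of one of the samples $x_1,\dots,x_n\in\mathcal X$. Then*
$$\max_l\|F(\varphi_\tau(x_l))-MF(x_l)\|\ \ge\ b(L)-(\ell+K)L\rho .$$
*In particular, if the model fits the samples exactly, then*
$$L\ \ge\ \frac{b(1/\rho)}{(\ell+K)\rho}. \tag{5}$$

**Proof.** The map $F\circ\varphi_\tau-MF$ is $(\ell+K)L$-Lipschitz. By (3) and compactness, its norm is at least $b(L)$ at some point. Evaluating at a nearest sample gives the first claim.

For an exact fit, it follows that $(\ell+K)L\rho\ge b(L)$. If $L\le1/\rho$, then $b(L)\ge b(1/\rho)$, which gives (5). If $L>1/\rho$, then (5) holds because $b\le1$. $\square$

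For fixed $m$ and $K$, the right side of (5) is of order $\rho^{-1}\log^{-m}(1/\rho)$. Up to the logarithm, a map that fits the data and separates the limit sets must be as steep as a unit jump between neighboring samples.

## 5 Extensions of the Main Theorem

### 5.1 Slow Transitions and Diverging Trajectories

A single heteroclinic orbit already gives a bound, whatever its speed and whatever the other trajectories do.

**Proposition 2.** *Let the trajectory of $w$ lie in $\mathcal X$ and converge to equilibria $p,q\in\mathcal X$ in backward and forward time, respectively. Given $\delta>0$, choose $T\ge m\tau$ such that $d(\varphi_{-t}(w),p)\le\delta$ and $d(\varphi_t(w),q)\le\delta$ for $t\ge T/2$. Then (2) holds for $\Omega=\{p\}$ and $\Omega'=\{q\}$ with $N=1$, even if other trajectories are not precompact.*

**Proof.** Restrict the model to the closure of the orbit of $w$, which is compact, connected and invariant. This does not increase $\sigma_F$ or the residual. Then apply Lemma 1 and Theorem 1(b). $\square$

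The next example shows that (3) can fail without exponential linking, while (2) still gives the correct order.

**Example 5.** Let $\dot x=x^k(1-x)$ on $[0,1]$ for an integer $k\ge2$, with $\Omega=\{0\}$ and $\Omega'=\{1\}$. For fixed $m$ and $K\ge2$, we claim that
$$\varepsilon^*(m,K,L)=\Theta\big(L^{-m(k-1)}\big)\qquad\text{as }L\to\infty .$$

Let $w(t)$ be the solution with $w(0)=1/2$. Since $\frac{d}{dt}w^{1-k}=(1-k)(1-w)$, we have $w(-t)=\Theta((1+t)^{-1/(k-1)})$ for $t\ge0$. Also, $1-w(t)$ decays exponentially. Proposition 2 therefore applies with $\delta=O(T^{-1/(k-1)})$. Taking $T$ to be a large constant times $L^{k-1}$ gives $2^{16m}L\delta\le1/2$, and the lower bound follows.

For the upper bound, let $\beta$ be smooth, with $\beta=0$ on $(-\infty,-1]$ and $\beta=1$ on $[0,\infty)$. For $T\ge\max\{1,m\tau\}$, define $u(w(t))=\beta(t/T)$, $u(0)=0$ and $u(1)=1$. The model built from $u$ in Lemma 4 of Appendix A has separation $1$ and residual at most $(\tau/T)^m\sup|\beta^{(m)}|$. The derivative of $F(w(t))$ is $O(1/T)$ and vanishes outside $[-2T,0]$. On that interval, $1/\dot w=O(T^{k/(k-1)})$. Hence $\operatorname{Lip}F=O(T^{1/(k-1)})$. Taking $T$ to be a small constant times $L^{k-1}$ proves the claim.

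### 5.2 Targets with Closed Basins

A system has *closed basins* if, for every nonempty $\omega$-limit set, the points having that limit set form a closed set [12]. For such targets we obtain robustness without a rate, as a consequence of the exact theorem.

**Proposition 3.** *Suppose that $\mathcal X$ is path-connected, all trajectories are precompact, and $\mathcal W^+$ is countable. Let $\psi$ be the continuous, forward complete solution map of a system with closed basins on a connected Riemannian manifold $\mathcal Z$. Let $F_k:\mathcal X\to\mathcal Z$ be an equicontinuous sequence such that $\{F_k(x)\}_k$ is relatively compact for each $x$. If*
$$d_{\mathcal Z}\big(F_k(\varphi_t(x)),\psi_t(F_k(x))\big)\to0\qquad\text{for all }x\in\mathcal X,\ t\in[0,\tau],$$
*then $d_H(F_k(\Omega),F_k(\Omega'))\to0$ for all $\Omega,\Omega'\in\mathcal W^+$.*

**Proof.** By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges uniformly on compact sets to a continuous map $F$. The limit satisfies $F\circ\varphi_t=\psi_t\circ F$ for $t\in[0,\tau]$, and hence for all $t\ge0$. By [12, Theorem 1], as stated in Section 1, $F(\Omega)=F(\Omega')$. The claim follows because $\Omega$ and $\Omega'$ are compact. $\square$

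## 6 Conclusion

For systems with precompact trajectories on a connected domain, first integrals are the only obstacle to the robust collapse of limit sets by equicontinuous linear models of bounded norm and dimension. For hyperbolic systems and large enough $K$ and $L$, we have determined the least residual that allows two disjoint limit sets to be distinguished. The bounds match up to a constant for fixed $m$, and up to a factor exponential in $m$ in general. Two questions remain open here: the best constants in Corollary 2, and the least residual for models that must recover the whole state, which our construction does not attempt.

## Appendix A. Proof of the Main Theorem

Propagating the residual with powers of $M$ would lose a factor $K^{T/\tau}$. We avoid this by passing to a scalar recurrence with a step of length about $T/m$ and with normalized coefficients.

Let $E$ be the shift $(Ey)_n=y_{n+1}$ on bounded sequences $(y_n)_{n\ge0}$ in $\mathbb C^m$, with the supremum norm $\|\cdot\|_\infty$. Call a polynomial *normalized* if it has the form
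$$q(z)=\prod_{j=1}^m\frac{z-\mu_j}{\max\{1,|\mu_j|\}},\qquad \mu_j\in\mathbb C .$$
The moduli of its coefficients sum to at most $2^m$.

**Lemma 2.** *Let $K\geq1$, $\|M\|\le K$ and $\|(E-M)y\|_\infty\le\eta$. For every integer $s\ge1$, there is a normalized polynomial $q$ with*
$$\|q(E^s)y\|_\infty\le m(2K)^{m-1}s^m\eta .$$

**Proof.** Let $\chi(z)=\prod_j(z-\lambda_j)$ be the characteristic polynomial of $M$, so that $|\lambda_j|\le K$. The operators $E$ and $M$ commute, and $\chi(M)=0$. Telescoping gives
$$\chi(E)=\chi(E)-\chi(M)=\sum_{j=1}^m\ \prod_{i<j}(M-\lambda_i)\prod_{i>j}(E-\lambda_i)\,(E-M).$$
Each factor $M-\lambda_i$ or $E-\lambda_i$ has norm at most $2K$. Therefore $\|\chi(E)y\|_\infty\le m(2K)^{m-1}\eta$.

Take $\mu_j=\lambda_j^s$. Then
$$q(z^s)=\chi(z)\prod_{j=1}^m\ \sum_{i=0}^{s-1}\frac{\lambda_j^{s-1-i}}{\max\{1,|\lambda_j|^s\}}\,z^i .$$
Each of the $m$ sums has $s$ coefficients of modulus at most $1$. Evaluated at $E$, it thus has norm at most $s$, and the claim follows. $\square$

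**Lemma 3.** *Let $q$ be normalized and let $v$ be a bounded sequence. If $\|q(E)v\|_\infty\le\eta$ and $\|v_k\|\le\sigma$ for $0\le k<m$, then for every $k\ge0$,*
$$\|v_k\|\le 2\cdot4^k\,16^m\max\{2^m\sigma,\eta\}.$$

**Proof.** Set $D=\max\{2^m\sigma,\eta\}$. The function $V(w)=\sum_kv_kw^k$ is holomorphic for $|w|<1$. Define
$$q^*(w)=w^mq(1/w)=\prod_{j=1}^m\frac{1-\mu_jw}{\max\{1,|\mu_j|\}}.$$
For $k\ge m$, the coefficient of $w^k$ in $q^*V$ is $(q(E)v)_{k-m}$. For $k<m$, it has norm at most $2^m\sigma$. Hence
$$\|q^*(w)V(w)\|\le2D\qquad\text{for }|w|\le1/2 .$$

We next find a circle on which $q^*$ is not too small. Let $|w|=r\in[1/4,1/2]$. A factor of $q^*$ with $|\mu_j|\le1$ has modulus at least $1/2$. A factor with $|\mu_j|>1$ has modulus at least $\big|r-1/|\mu_j|\big|$.

By Chebyshev's theorem, a monic real polynomial of degree $m'$ attains a modulus of at least $16^{-m'}$ on every interval of length $1/4$. Apply this to $\prod_{|\mu_j|>1}(r-1/|\mu_j|)$. We obtain $r\in[1/4,1/2]$ such that $|q^*|\ge16^{-m}$ on the whole circle $|w|=r$. On that circle $\|V\|\le2\cdot16^mD$, and Cauchy's estimate gives $\|v_k\|\le2\cdot16^mD\,r^{-k}$. $\square$

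The last lemma turns a scalar function into a model. Write $Ug=g\circ\varphi_\tau$.

**Lemma 4.** *Let $u:\mathcal X\to\mathbb R$ be continuous, $K\ge2$ and $\theta=1/(K-1)$. Let $J$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. Then*
$$F=\big(\theta^j(U-I)^ju\big)_{j=0}^{m-1},\qquad M=I+\theta^{-1}J$$
*is an $(m,K)$-model with residual $\theta^{m-1}\sup_{\mathcal X}|(U-I)^mu|$.*

**Proof.** We have $\|M\|\le1+\theta^{-1}=K$. For $j<m-1$, the identity $UF_j=F_j+\theta^{-1}F_{j+1}$ holds exactly. For the last coordinate, $UF_{m-1}-F_{m-1}=\theta^{m-1}(U-I)^mu$. $\square$

This matrix $M$ is unipotent, so it equals $e^{A\tau}$ for a real matrix $A$. Restricting to sampled continuous-time linear systems therefore does not affect (3) or (4).

**Proof of Theorem 1(a).** Suppose that $\mathcal W^+$ is countable and $h$ is a continuous first integral. Every value of $h$ is its value on some $\omega$-limit set. Thus $h(\mathcal X)$ is a countable connected subset of $\mathbb R$, so it is a single point and (T1) holds.

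If (T2) holds, we apply it to the model $(h,1)$, which has zero residual, and obtain (T1).

Now suppose that (T2) fails. Then there are $a>0$ and $(m,K)$-models $(F_k,M_k)$ such that $\{F_k\}$ is equicontinuous, $\varepsilon(F_k,M_k)\to0$ and $\Delta_{F_k}\ge a$. Fix $x_0\in\mathcal X$ and put $G_k=F_k-F_k(x_0)$. By equicontinuity, the set of points at which $(G_k)$ is bounded is open and closed. It contains $x_0$, so it equals $\mathcal X$.

By the Arzelà–Ascoli theorem, we may pass to a subsequence such that $M_k\to M$ and $G_k\to G$ uniformly on compact sets, with $G$ continuous. Then $\Delta_G\ge a$, and
$$G(\varphi_\tau(x))-G(\varphi_\tau(x'))=M\big(G(x)-G(x')\big)\qquad\text{for all }x,x'\in\mathcal X.$$

The next step follows the proof of [12, Corollary 1]. By precompactness, each difference $G(x)-G(x')$ has a bounded orbit under $M$. The span of these differences has a basis consisting of such differences. Hence there is $B_0$ with $\|M^nv\|\le B_0\|v\|$ for all $n\geq0$ and all $v$ in the span. Writing $t=s+n\tau$ with $0\le s<\tau$, we get
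$$\sup_{t\ge0}\|G(\varphi_t(x))-G(\varphi_t(x'))\|\le B_0\max_{0\le s\le\tau}\|G(\varphi_s(x))-G(\varphi_s(x'))\|. \tag{6}$$
The right side tends to zero as $x'\to x$.

Since $\Delta_G>0$, there is a point $z$ in exactly one of the compact sets $G(\Omega)$ and $G(\Omega')$. Define
$$h(x)=\liminf_{t\to\infty}\|G(\varphi_t(x))-z\|=\operatorname{dist}\big(z,G(\omega^+(x))\big),$$
where the equality uses precompactness. This is a first integral, and it is continuous by (6). Its values on $\Omega$ and $\Omega'$ are $\operatorname{dist}(z,G(\Omega))$ and $\operatorname{dist}(z,G(\Omega'))$. Exactly one of these is zero, so (T1) fails. $\square$

**Proof of Theorem 1(b).** Write $\varepsilon=\varepsilon(F,M)$ and $\sigma=\sigma_F(\delta)$. We may assume that both are finite. Consider one $(\delta,T)$-link $(z,z')$, with $x,x'$ as in Definition 2.

Put $s=\lfloor T/(m\tau)\rfloor\ge1$ and write $2T=t_0+ks\tau$, with $k$ an integer and $0\le t_0<s\tau$. Since $s\ge T/(2m\tau)$, we have $k\le4m$. The sequence
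$$y_n=F(\varphi_{t_0+n\tau}(x))-F(\varphi_{t_0+n\tau}(x'))$$
is bounded by precompactness, and $\|(E-M)y\|_\infty\le2\varepsilon$. Set $v_j=y_{js}$. By Lemma 2, some normalized $q$ satisfies
$$\|q(E)v\|_\infty\le m2^mK^{m-1}s^m\varepsilon\le4^mK^{m-1}s^m\varepsilon .$$
For $j<m$, we have $t_0+js\tau\le ms\tau\le T$, so $\|v_j\|\le\sigma$. Lemma 3 now gives
$$\|F(\varphi_{2T}(x))-F(\varphi_{2T}(x'))\|=\|v_k\|\le2^{14m+1}\big(\sigma+K^{m-1}s^m\varepsilon\big).$$
Replacing the two endpoints by $z$ and $z'$ adds at most $2\sigma$. Since $2^{14m+1}+2\le2^{16m}$ and $s\le T/(m\tau)$,
$$\|F(z)-F(z')\|\le2^{16m}\Big[\sigma+K^{m-1}\Big(\frac T{m\tau}\Big)^m\varepsilon\Big].$$
Summing along chains of at most $N$ links proves (2).

For (3), let $\operatorname{Lip}F\le L$ and $\Delta_F\ge1$. Apply (2) with
$$T=\max\big\{m\tau,\ \lambda^{-1}\log(2^{16m+1}NBL)\big\},\qquad\delta=Be^{-\lambda T}.$$
Then $2^{16m}N\sigma_F(\delta)\le1/2$, so
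$$\varepsilon\ge K^{1-m}\Big(\frac{2^{17}NT}{m\tau}\Big)^{-m}.$$
Moreover,
$$\frac T{m\tau}\le C_1\Big(1+\frac{\log L}m\Big),\qquad\text{where } C_1=1+\frac{\log(2^{17}NB)}{\lambda\tau}.$$
This proves (3) with $C=2^{17}NC_1$. $\square$

**Proof of Theorem 1(c).** The map $\varphi_\tau$ is locally Lipschitz and $\mathcal X$ is compact, so $\varphi_\tau$ has a Lipschitz constant $\ell\ge2$ on $\mathcal X$. Let $d_0>0$ be the minimal distance between $\Omega$ and $\Omega'$, and put
$$g(x)=\min\{1,\operatorname{dist}(x,\Omega)/d_0\},\qquad K_0=2\ell+3,\qquad L_0=\max\{1,2/d_0\}^2 .$$
Given $m\geq 1$, $K\ge K_0$ and $L\ge L_0$, define
$$R=1+\Big\lfloor\frac{\log L}{2m\log\ell}\Big\rfloor,\qquad u=\Big(\frac{I+U+\dots+U^{R-1}}R\Big)^mg .$$
Let $(F,M)$ be the model built from $u$ in Lemma 4.

*Separation.* Both sets are forward invariant, so $u=0$ on $\Omega$ and $u=1$ on $\Omega'$. Hence $F(\Omega)=\{0\}$ and $F(\Omega')=\{(1,0,\dots,0)\}$, which gives $\Delta_F=1$.

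*Lipschitz constant.* We have $\operatorname{Lip}u\le\ell^{m(R-1)}/d_0\le\sqrt L/d_0$. Since $\theta(1+\ell)\le1/2$, the coordinate $F_j$ has Lipschitz constant at most $2^{-j}\operatorname{Lip}u$. Therefore $\operatorname{Lip}F\le2\sqrt L/d_0\le L$.

*Residual.* We have $(U-I)^mu=R^{-m}(U^R-I)^mg$, with $|g|\le1$ and $\theta\le2/K$. By Lemma 4,
$$\varepsilon(F,M)\le\theta^{m-1}(2/R)^m\le K^{1-m}(4/R)^m .$$
Finally, $1+(\log L)/m\le(1+2\log\ell)R$. This proves (4) with $c=1/(4+8\log\ell)$. $\square$

## Appendix B. Proof of Proposition 1

The set $\mathcal A=\bigcap_{t\ge0}\varphi_t(\mathcal X)$ is a nested intersection of compact connected sets, so it is compact and connected. It is invariant in both time directions. We use the following standard facts. For (F1)–(F3), see [8]. For Morse decompositions and (F4), see [5, 9]. The rate $\lambda>0$ below is chosen small enough for all of them.

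- **(F1)** The chain recurrent set is a disjoint union of finitely many compact, transitive, locally maximal hyperbolic sets $\Lambda_1,\dots,\Lambda_k$. They form a Morse decomposition of $\mathcal A$, and every $\omega$-limit set lies in one of them. Each $\Lambda_i$ contains an equilibrium or periodic orbit $\gamma_i$ such that $W^u(\gamma_i)\cap\Lambda_i$ is dense in $\Lambda_i$. Every trajectory in $W^u(\gamma_i)$ approaches the trajectory of some point of $\gamma_i$ at exponential rate $\lambda$ in backward time.
- **(F2)** If $w\in\mathcal A$ and $\omega^+(w)\subseteq\Lambda_i$, then $d(\varphi_t(w),\varphi_t(a))=O(e^{-\lambda t})$ for some $a\in\Lambda_i$. The same holds in backward time.
- **(F3)** There are $\rho,B_1>0$ with the following property. If $a,a'\in\Lambda_i$ and $d(a,a')\le\rho$, then there are $w\in\Lambda_i$ and $|s|\le1$ such that for all $t\ge0$,
$$d(\varphi_t(w),\varphi_t(a))\le B_1e^{-\lambda t},\qquad d(\varphi_{-t}(w),\varphi_{s-t}(a'))\le B_1e^{-\lambda t}.$$
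- **(F4)** Let $I\subseteq\{1,\dots,k\}$. Suppose that no orbit connects, in either direction, a set $\Lambda_i$ with $i\in I$ to a set $\Lambda_j$ with $j\notin I$. Then the union $\mathcal A_I$ of the sets $\Lambda_i$, $i\in I$, and all orbits connecting them is compact.

Fix $T>0$. In this proof, a *short link* is a $(B'e^{-\lambda T/2},T)$-link. The constant $B'$ depends only on the system and is enlarged finitely many times.

*Step 1: Every $z\in\Lambda_i$ has a short link to a point of $\gamma_i$.* By (F1), we can fix a finite $\rho$-dense subset of $\Lambda_i$ contained in $W^u(\gamma_i)$. For each of its points $a'$, there is $b'\in\gamma_i$ with
$$d(\varphi_{-t}(a'),\varphi_{-t}(b'))\le B_2e^{-\lambda t}\qquad\text{for }t\ge-1,$$
and one constant $B_2$ serves for these finitely many points. Put $a=\varphi_{-T/2}(z)$, choose such an $a'$ within distance $\rho$ of $a$, and take $w$ and $s$ from (F3). With $b=\varphi_s(b')\in\gamma_i$, we get
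$$d(\varphi_{-t}(w),\varphi_{-t}(b))\le(B_1+B_2e^{\lambda})e^{-\lambda t}\qquad\text{for }t\ge0 .$$
By Lemma 1, $(\varphi_{T/2}(b),z)$ is a short link.

*Step 2: Short links can be moved along the flow.* Let $P>0$ bound the periods of the periodic orbits among the $\gamma_i$. The maps $\varphi_s$, $0\le s\le P$, have a common Lipschitz constant on $\mathcal X$. Applying $\varphi_s$ to all four points in Definition 2 therefore turns a short link into a short link. Consequently, if one point of $\gamma_i$ is joined to a forward invariant set by $n$ short links, then every point of $\gamma_i$ is.

*Step 3: Adjacent sets.* Call $i\neq j$ *adjacent* if an orbit connects $\Lambda_i$ and $\Lambda_j$ in either direction, and fix one such orbit for each adjacent pair. By (F2) and Lemma 1, some point of $\Lambda_i$ has a short link to some point of $\Lambda_j$. By Step 1, three short links join a point of $\gamma_i$ to a point of $\gamma_j$. By Step 2, every point of $\gamma_i$ is joined to $\gamma_j$ by three short links, and the same holds with $i$ and $j$ exchanged.

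*Step 4: The adjacency graph is connected.* Otherwise, let $I$ be one of its components. Every orbit in $\mathcal A$ lies in one $\Lambda_i$ or connects two of them. By (F4), $\mathcal A$ would then be the disjoint union of the nonempty compact sets $\mathcal A_I$ and $\mathcal A_{I^c}$. This contradicts the connectedness of $\mathcal A$.

Now let $\Omega\subseteq\Lambda_i$ and $\Omega'\subseteq\Lambda_j$ be $\omega$-limit sets. By Step 1, every point of $\Omega$ has a short link to $\gamma_i$. By Steps 3 and 4, at most $3(k-1)$ further short links lead to $\gamma_j$. By Step 1, some point of $\gamma_j$ has a short link to $\Omega'$, and by Step 2 every point of $\gamma_j$ does. The argument is symmetric in $\Omega$ and $\Omega'$. The two sets are therefore $(3k-1,B'e^{-\lambda T/2},T)$-linked for every $T>0$, with constants independent of the pair. $\square$
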